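# A short convergence proof for a derivative-free trust-region algorithm with two radii

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Verdério, Karas, Pedroso and Scheinberg for a derivative-free trust-region algorithm on a closed convex set. The hypotheses are theirs: the objective is bounded below and has a Lipschitz gradient, the steps give a Cauchy-type decrease, and the error in the model gradient on the sampling ball is of the order of its radius. The projected gradient measure then has lower limit zero, and it tends to zero if the acceptance threshold is positive. The proof rests on one lemma about a single iteration. It does not need the sampling radius to vanish, and it replaces the usual passage from lower limit to limit by a telescoping inequality. We also give short proofs of the error bounds, from the same paper, for linear and quadratic models that nearly interpolate the objective on a well-poised set.

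**Keywords** Derivative-free optimization · Trust region · Global convergence · Error bounds

**Mathematics Subject Classification** 90C56 · 65K05 · 49M37

## 1 Introduction

This note concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable but accessible only through its values. With $P_\Omega$ the projection onto $\Omega$, stationarity is measured by

$$\chi(x)=\|P_\Omega(x-\nabla f(x))-x\|.$$

Verdério et al. (2017) proposed a method for (1) in which a radius $\Delta_k$ bounds the step and a second radius $\delta_k$ governs the accuracy of the model. Their Theorem 1 states that, under Assumptions A1–A3 below, $\liminf\chi(x^k)=0$, and that $\chi(x^k)\to0$ if the acceptance threshold $\eta$ is positive. The proof uses five lemmas, one of them quoted from Conejo et al. (2013). It shows that $\delta_k\to0$, that the stationarity measure of the model has lower limit zero, and that this measure has limit zero when $\eta>0$. These conclusions are then transferred to $\chi$.

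Schwertner and Sobral (2025) take the same route for an extension of the algorithm. Hough and Roberts (2021), for a method with one radius, work with a stationarity measure of $f$ itself, but also prove first that the radius vanishes. All three papers obtain the limit by following the iterates from an index where the measure is above one threshold to the first index where it is below another. This argument goes back to Thomas (1975); see Conn et al. (2000, Theorem 6.4.6). The variant in Nocedal and Wright (2006, Theorem 4.6), after Shultz et al. (1985), follows the iterates until they leave a ball. Rieussec and Bastin (2026) point out that this step is independent of the radius update, and refer to these two books for its proof.

Our proof uses two observations about $\sigma_k=\min\{\chi(x^k),1\}$.

- Every iteration that contracts a radius lowers $\delta_k+\Delta_k$ by at least a fixed multiple of $\sigma_k$. This handles both radii at once.
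- If $\eta>0$, the sequence $f(x^k)-\sigma_k^2/C$ is non-increasing for a suitable constant $C$. This turns the lower limit into a limit.

No limit has to be established for $\delta_k$ or for the model's measure, and no pair of thresholds or exit index is needed. We know of no earlier proof based on these observations. The remaining ingredients are standard. The Hessian bound is obtained as in Verdério et al. (2017, Lemma 1), and the two stationarity measures are compared as in Hough and Roberts (2021, Lemmas 3.4 and 3.6). The lower bound on $\Delta_k$ is classical, and an estimate like our (7) appears in the proof by Nocedal and Wright.

The hypotheses on $f$ are the following.

**A1** *The gradient $\nabla f$ is Lipschitz continuous, with constant $L_g>0$, on a sufficiently large open set $\mathcal X$.*

**A2** *The infimum of $f$ over $\Omega$ is finite.*

We read "sufficiently large" as the original proofs require: $\mathcal X$ contains the sampling balls and the segments from the iterates to their trial points. The original also takes $\mathcal X$ bounded, which we do not need.

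### 1.1 Structure of the paper

Section 2 recalls the algorithm and contains the complete proof of the convergence theorem. The next two sections are independent of that proof and shorten the verification of Assumption A3. Section 3 reproves the error bounds of Verdério et al. (2017, Theorem 2), and Section 4 derives their geometric hypothesis from $\Lambda$-poisedness.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,\delta)$ for a closed ball. We use two elementary facts. The first is that $\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|$. The second is that, if the segment $[x,x+d]$ lies in $\mathcal X$, then

$$|f(x+d)-f(x)-\nabla f(x)^\top d|=\Big|\int_0^1(\nabla f(x+td)-\nabla f(x))^\top d\,dt\Big|\le\tfrac12L_g\|d\|^2. \tag{2}$$

## 2 The trust-region algorithm

Iteration $k$ works with a model $m_k$, which is a polynomial of degree at most two. Put

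$$g_k=\nabla m_k(x^k),\qquad H_k=\nabla^2m_k,\qquad \pi_k=\|P_\Omega(x^k-g_k)-x^k\|.$$

A step $d^k$ is *admissible* if $x^k+d^k\in\Omega$, $\|d^k\|\le\Delta_k$ and

$$\mathrm{pred}_k:=m_k(x^k)-m_k(x^k+d^k)\ge\theta_1\pi_k\min\Big\{\frac{\pi_k}{1+\|H_k\|},\Delta_k,1\Big\}, \tag{3}$$

where $\theta_1>0$ is fixed. The models are subject to one condition.

**A3** *For some $\kappa_m>0$, the bound $\|\nabla f(x)-\nabla m_k(x)\|\le\kappa_m\delta_k$ holds for every $k$ and every $x\in B(x^k,\delta_k)$.*

**Algorithm 1** (Verdério et al. 2017)

*Data:* $x^0\in\Omega$, $\beta>0$, $\delta_0=\Delta_0>0$, $0<\tau_1<1\le\tau_2$, $\eta_1\in(0,1)$, $0\le\eta<\eta_1\le\eta_2$.

For $k=0,1,\dots$, build $m_k$ and do one of the following.

1. If $\delta_k>\beta\pi_k$, set $x^{k+1}=x^k$ and $\delta_{k+1}=\tau_1\delta_k$, and pick any $\Delta_{k+1}\in[\delta_{k+1},\Delta_k]$.
2. If $\delta_k\le\beta\pi_k$, find an admissible $d^k$ and let $\rho_k=(f(x^k)-f(x^k+d^k))/\mathrm{pred}_k$. Set $x^{k+1}=x^k+d^k$ if $\rho_k\ge\eta$, and $x^{k+1}=x^k$ otherwise. Multiply both radii by $\tau_1$ if $\rho_k<\eta_1$, by $\tau_2$ if $\rho_k>\eta_2$ and $\|d^k\|=\Delta_k$, and by $1$ otherwise.

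By induction, $x^k\in\Omega$ and $0<\delta_k\le\Delta_k$. In Case 2 we have $\pi_k>0$, so $\mathrm{pred}_k>0$. Hence $f(x^k)$ is non-increasing, and under A2 it has a finite limit $f_\infty$.

We call an iteration *contracting* if it falls in Case 1, or in Case 2 with $\rho_k<\eta_1$. A contracting iteration increases neither radius. Any other iteration accepts its step and decreases neither radius.

### 2.1 Convergence analysis

Recall that $\sigma_k=\min\{\chi(x^k),1\}$. The lemma below collects what we need about one iteration.

**Lemma 1** *Under A1 and A3, there are constants $a,b>0$, independent of $k$, with the following properties.*

*(a) In Case 2, $\ \mathrm{pred}_k\ge a\,\sigma_k\min\{\sigma_k,\Delta_k\}$.*

*(b) At a contracting iteration,*

$$\Delta_{k+1}\ge\tau_1b\,\sigma_k\qquad\text{and}\qquad\delta_{k+1}+\Delta_{k+1}\le\delta_k+\Delta_k-(1-\tau_1)b\,\sigma_k.$$

*Proof* Let $M=2\kappa_m+L_g$ and $\nu=1+\beta\kappa_m$. For $\|s\|=\delta_k$, A1 and A3 give

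$$\|H_ks\|=\|\nabla m_k(x^k+s)-\nabla m_k(x^k)\|\le M\delta_k,$$

so $\|H_k\|\le M$. Since $P_\Omega$ is nonexpansive, A3 also gives

$$\sigma_k\le\pi_k+\kappa_m\delta_k. \tag{4}$$

(a) In Case 2, (4) yields $\pi_k\ge\sigma_k/\nu$. Insert this in (3) and use $\sigma_k\le1$. The claim follows with $a=\theta_1/(\nu^2(1+M))$.

(b) Let $b=\min\{\beta/\nu,\ 1,\ (1-\eta_1)a/M\}$. Neither radius grows and $\Delta_{k+1}\ge\delta_{k+1}$, so it suffices to find one radius that is at least $b\sigma_k$ and gets multiplied by $\tau_1$.

In Case 1 this radius is $\delta_k$, because (4) gives $\sigma_k\le\nu\delta_k/\beta$. In Case 2 it is $\Delta_k$. Indeed, by (2), A3 and $\delta_k\le\Delta_k$,

$$(1-\rho_k)\,\mathrm{pred}_k=f(x^k+d^k)-f(x^k)-g_k^\top d^k-\tfrac12(d^k)^\top H_kd^k\le\big(\tfrac12L_g+\kappa_m+\tfrac12M\big)\Delta_k^2=M\Delta_k^2.$$

As $\rho_k<\eta_1$, part (a) gives $(1-\eta_1)a\,\sigma_k\min\{\sigma_k,\Delta_k\}\le M\Delta_k^2$. Thus $\Delta_k\ge\sigma_k$ or $\Delta_k\ge(1-\eta_1)a\,\sigma_k/M$. ∎

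We can now prove the convergence theorem.

**Theorem 1** *Under A1–A3, the iterates of Algorithm 1 have the following properties.*

*(i) For every $\eta\in[0,\eta_1)$, $\ \liminf_{k\to\infty}\chi(x^k)=0$.*

*(ii) If $\eta>0$, then $\lim_{k\to\infty}\chi(x^k)=0$.*

*Proof* It is enough to prove both statements for $\sigma_k$.

(i) Suppose that $\sigma_k\ge\varepsilon>0$ for all $k\ge k_0$. Only contracting iterations can reduce $\Delta_k$, so Lemma 1(b) gives

$$\Delta_k\ge\underline\Delta:=\min\{\Delta_{k_0},\tau_1b\varepsilon\}\qquad(k\ge k_0).$$

By Lemma 1(a), each non-contracting iteration $k\ge k_0$ lowers $f$ by at least $\eta_1a\varepsilon\min\{\varepsilon,\underline\Delta\}$. By A2 there are finitely many such iterations. From some index on, therefore, every iteration lowers the positive number $\delta_k+\Delta_k$ by at least $(1-\tau_1)b\varepsilon$. This is impossible.

(ii) By A1 and nonexpansiveness, $\chi$ is Lipschitz on $\mathcal X$ with constant $2+L_g$, and so is $\min\{\chi,1\}$. If the step $d^k$ is accepted, this and $\sigma_{k+1}\ge0$ give

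$$\sigma_k-\sigma_{k+1}\le(2+L_g)\min\{\sigma_k,\Delta_k\}. \tag{5}$$

Put $C=2(2+L_g)/(\eta a)$. By (5), Lemma 1(a) and $\rho_k\ge\eta$,

$$\sigma_k^2-\sigma_{k+1}^2\le2\sigma_k(\sigma_k-\sigma_{k+1})\le C\eta\,\mathrm{pred}_k\le C\big(f(x^k)-f(x^{k+1})\big). \tag{6}$$

If no step is accepted, then $x^{k+1}=x^k$ and the two ends of (6) are zero. Summing, we get $\sigma_k^2\le\sigma_j^2+C(f(x^k)-f_\infty)$ for all $j\ge k$. By (i), $\inf_{j\ge k}\sigma_j=0$. Hence

$$\sigma_k^2\le C\big(f(x^k)-f_\infty\big)\qquad\text{for all }k, \tag{7}$$

and the right-hand side tends to zero. ∎

## 3 Verifying Assumption A3

We next reprove the error bounds through which A3 is obtained in practice. Let $m$ be a linear or quadratic model, and put $p=n$ in the linear case and $p=n(n+3)/2$ in the quadratic case. Take a sample set

$$Y=\{y^0,\dots,y^p\}\subset B(y^0,\delta)\subset\mathcal X,\qquad s^i=(y^i-y^0)/\delta.$$

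Let $\varphi(s)\in\mathbb R^p$ list the coordinates $s_1,\dots,s_n$, followed in the quadratic case by the monomials $\frac12s_j^2$ and $s_js_l$ with $j<l$. Let $\widehat L$ be the $p\times p$ matrix with rows $\varphi(s^i)^\top$, $i=1,\dots,p$. This is the scaled matrix $\widehat L_\ell$ or $\widehat L_q$ of Verdério et al. (2017), whose two hypotheses are as follows.

**A4** *The matrix $\widehat L$ is invertible and $\|\widehat L^{-1}\|\le\kappa_L$.*

**A5** *The bound $|m(y^i)-f(y^i)|\le\kappa\delta^2$ holds for $i=0,\dots,p$.*

Any polynomial $r$ in the model space can be written as

$$r(s)=r(0)+v^\top s+\tfrac12s^\top Hs=r(0)+z^\top\varphi(s),$$

with $H$ symmetric. Here $z$ lists the entries of $v$ and of the upper triangle of $H$; in the linear case $H=0$ and $z=v$. Consequently,

$$\widehat Lz=\big(r(s^i)-r(0)\big)_{i=1}^p,\qquad\|v\|^2+\tfrac12\|H\|_F^2\le\|z\|^2\le\|v\|^2+\|H\|_F^2. \tag{8}$$

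The idea of the next proof is to compare $m$ with the first-order Taylor polynomial of $f$, so that the error to be estimated is a polynomial. The device is known: Schwertner and Sobral (2022, Theorem 3.10), following Conn et al. (2009, Theorem 5.7), use it to bound the Hessian of a minimum Frobenius norm model. Here it gives all three bounds, for both degrees, from one linear system.

**Theorem 2** *Assume A1, A4 and A5, and let $K=\sqrt{3p}\,\kappa_L\,(2\kappa+L_g/2)$. For every $x\in B(y^0,\delta)$,*

$$\|\nabla^2m\|\le K,\qquad\|\nabla f(x)-\nabla m(x)\|\le(K+L_g)\delta,\qquad|f(x)-m(x)|\le(K+\kappa+L_g/2)\delta^2.$$

*Proof* Let $T(x)=f(y^0)+\nabla f(y^0)^\top(x-y^0)$. By (2) and A1, on the ball we have

$$|f-T|\le\tfrac12L_g\delta^2,\qquad\|\nabla f-\nabla T\|\le L_g\delta. \tag{9}$$

Apply (8) to $r(s)=\delta^{-2}(m-T)(y^0+\delta s)$. By A5 and (9), $|r(0)|\le\kappa$ and $|r(s^i)|\le\kappa+L_g/2$. Thus $\|\widehat Lz\|\le\sqrt p\,(2\kappa+L_g/2)$. The Cauchy–Schwarz inequality, (8) and A4 now give

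$$\|v\|+\|H\|\le\sqrt3\,\|z\|\le K.$$

For $x=y^0+\delta s$ with $\|s\|\le1$, it follows that

$$\|\nabla^2m\|=\|H\|\le K,\qquad\|\nabla(m-T)(x)\|=\delta\|v+Hs\|\le K\delta,\qquad|(m-T)(x)|=\delta^2|r(s)|\le(\kappa+K)\delta^2.$$

Combining these estimates with (9) proves the theorem. ∎

## 4 Geometry of the sample set

It remains to obtain A4 from the usual measure of poisedness. We state the definition of Conn et al. (2009, Definition 3.6) without reference to a basis.

**Definition 1** The set $Y$ is *$\Lambda$-poised* in $B(y^0,\delta)$ if, for each $x$ in this ball, there is $\lambda\in\mathbb R^{p+1}$ with $\|\lambda\|_\infty\le\Lambda$ such that $u(x)=\sum_{i=0}^p\lambda_iu(y^i)$ for every polynomial $u$ in the model space.

The following lemma takes the place of Lemmas 7–10 of Verdério et al. (2017). Its proof begins with the standard bound of a polynomial by its values on the sample set. The linear constant is the same as theirs, and the quadratic constant is smaller than their $4\Lambda(p+1)^{3/2}$.

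**Lemma 2** *If $Y$ is $\Lambda$-poised in $B(y^0,\delta)$, then A4 holds with $\kappa_L=\Lambda\sqrt n$ in the linear case and $\kappa_L=\Lambda\sqrt{p(4n+1)}$ in the quadratic case.*

*Proof* Given $z\in\mathbb R^p$, let $r(s)=z^\top\varphi(s)$, so that $r(s^0)=r(0)=0$. Apply Definition 1 to $u(x)=r((x-y^0)/\delta)$. For $\|s\|\le1$ we obtain

$$|r(s)|\le\Lambda\|\widehat Lz\|_1\le\Lambda\sqrt p\,\|\widehat Lz\|=:R.$$

Since $2v^\top s=r(s)-r(-s)$ and $s^\top Hs=r(s)+r(-s)$, we get $\|v\|\le R$ and $\|H\|\le2R$. In the linear case this says $\|z\|\le R$. In the quadratic case, (8) and $\|H\|_F^2\le n\|H\|^2$ give $\|z\|\le\sqrt{4n+1}\,R$. In both cases $\|z\|\le\kappa_L\|\widehat Lz\|$ for every $z$, which is A4. ∎

**Corollary 1** *Assume A1 and A2. Suppose that each $m_k$ satisfies A5, with $y^0=x^k$ and $\delta=\delta_k$, on a set that is $\Lambda$-poised in $B(x^k,\delta_k)$, where $\kappa$ and $\Lambda$ do not depend on $k$. Then the conclusions of Theorem 1 hold.*

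*Proof* Lemma 2 and Theorem 2 give A3. ∎

Interpolation models satisfy A5 with $\kappa=0$. For support vector regression models, A5 is discussed in Verdério et al. (2017, Section 5.2).

## 5 Conclusion

Under the original hypotheses A1–A3, the convergence of Algorithm 1 follows from the one-iteration estimates of Lemma 1. If the stationarity measure stayed away from zero, either $f$ or the sum of the radii would decrease without bound. When $\eta>0$, each drop in $\sigma_k^2$ is at most a constant times the corresponding drop in $f$, so the lower limit is a limit. For models that nearly interpolate $f$ on $\Lambda$-poised sets, Assumption A3 comes from estimating the coefficients of a single polynomial.
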